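# An Order Barrier for the Saddle Point Approximation of Harmonic Maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The saddle point method of Hu, Tai and Winther approximates a harmonic map by piecewise linear fields which satisfy the constraint at the nodes, and it converges with order one in $H^1$. We determine how much is gained by using polynomials of degree $k\ge2$. The setting is that of smooth, stable harmonic maps into uniformly convex hypersurfaces, and of quasi-uniform simplicial meshes in two and three dimensions. The exact worst case order is $q-k+2$, where $q$ is the degree of exactness of the quadrature rule defined by the nodes. For the standard Lagrange nodes this order is two for every $k$, and for $k\ge3$ no nonconstant smooth harmonic map is approximated faster on any such family of meshes. Among all conforming node sets of degree $k\ge3$ exactly one gives order $k$, and it defines a cubic triangle. On triangles the best attainable order lies between $k/3-4$ and $(1-10^{-5})k$ for large $k$.

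**Key words:** harmonic maps, nodal constraints, higher order elements, lower bounds, cubature.

## 1 Introduction

For a linear elliptic problem with a smooth solution, Lagrange elements of degree $k$ converge with order $k$ in the energy norm. The position of the nodes is irrelevant, since it only fixes a basis. When a nonlinear constraint is imposed at the nodes, their position becomes a part of the method. We will show that for harmonic maps it decides the order of convergence, and that the order $k$ is almost never available.

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polygon or polyhedron, and let $\mathcal M=\{F=0\}\subset\mathbb R^m$ be a level set of a uniformly convex function. Harmonic maps are the critical points of

$$E(v)=\frac12\int_\Omega|\nabla v|^2\,dx$$

among maps $v:\Omega\to\mathcal M$ with given boundary values.

Hu, Tai and Winther [12] discretized this problem by piecewise linear fields with nodal values in $\mathcal M$, and proved an $O(h)$ estimate in $H^1$ for $d=m=2$. Bartels, Palus and Wang [3] extended the estimate to stable maps into spheres and ellipsoids for $d\le3$. Bartels, Böhnlein, Palus and Sander [2] formulated the method for every degree. They noted that the existing theory covers only degree one, and in experiments with degrees one and two they observed the same orders as for a conforming method. Optimal estimates for all degrees are known when the constraint is treated differently. This is the case for geodesic and projection-based elements [9, 10], and for the averaged tangent space constraint used in [1] for the Landau–Lifshitz–Gilbert equation.

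Our main result is that the nodal method of degree $k\ge2$ has the exact order

$$r=q-k+2,$$

where $q$ is the degree of exactness of the interpolatory quadrature rule on the nodes of one element. The upper bound holds for all smooth stable harmonic maps and all shape regular, quasi-uniform meshes. The lower bound holds for a suitable such map and family of meshes, and for all discrete solutions. For the usual equispaced nodes $r=2$. With these nodes and $k\ge3$ we prove more: the errors in $H^1$ and $L^2$ are at least $ch^2$ and $ch^3$ for *every* nonconstant smooth harmonic map and *every* such family of meshes. We then ask whether other conforming nodes, as defined in Section 2, can do better. For $k\ge3$ only one node set has $r=k$. It consists of the vertices, the centroid and the two Gauss–Legendre points of each edge of a triangle. On triangles the best order grows linearly in $k$, but so does the unavoidable loss $k-r$.

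The condition $q\ge2k-2$ for optimal order is familiar from numerical integration and mass lumping [4, 5]. In the present method, however, all integrals are evaluated exactly, and the quadrature rule enters only through the constraint. The cubic rule just mentioned is known [5, 14], and obstructions to Gauss–Lobatto rules on triangles were found in [11, 18]. These obstructions give the loss of one order. The linear loss rests on Yudin's method for spherical designs [19], to which we add a step that removes negative weights.

Section 2 introduces the discretization. The error estimate is proved in Section 3, and its sharpness in Section 4. Section 5 treats equispaced nodes, and Section 6 the best choice of nodes.

## 2 Notation and preliminaries

We write $\|\cdot\|_j$ and $|\cdot|_j$ for the norm and seminorm of $H^j(\Omega)$, with a further subscript for subdomains, and $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product. The polynomials of degree at most $j$ form the space $P_j$, with $P_j=\{0\}$ for $j<0$. The homogeneous polynomials of degree $j$ form the space $\mathcal H_j$.

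The function $F:\mathbb R^m\to\mathbb R$, $m\ge2$, is smooth, with $F(0)<0$ and $D^2F\ge c_0I$ for some $c_0>0$. Hence $\mathcal M$ is a compact hypersurface on which $DF\ne0$. The orthogonal projection $\Pi(p)$ onto the tangent space at $p\in\mathcal M$ is Lipschitz continuous in $p$.

A *smooth harmonic map* is a map $u\in C^\infty(\overline\Omega;\mathcal M)$ with $\Pi(u)\Delta u=0$. Equivalently,

$$\Delta u=\lambda DF(u),\qquad \lambda=-|DF(u)|^{-2}\sum_iD^2F(u)\partial_iu\cdot\partial_iu. \tag{2.1}$$

We call $u$ *stable* if there is a $\beta\in(0,1]$ such that

$$a(v,v):=|v|_1^2+\langle D^2F(u)v\cdot v,\lambda\rangle\ge\beta|v|_1^2 \tag{2.2}$$

for all $v\in H^1_0(\Omega)^m$ with $DF(u)\cdot v=0$. This is the strict local minimum condition of [12]. In the case $d=m=2$ considered there it always holds [12, Theorem 3.2].

Let $\hat T$ be a closed reference simplex with barycentric coordinates $\chi_1,\dots,\chi_{d+1}$, put $b=\chi_1\cdots\chi_{d+1}$, and let $k\ge2$. A set $\hat N\subset\hat T$ is a *conforming node set* of degree $k$ if

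(i) $\hat N\cap S$ is unisolvent for $P_k(S)$ for every face $S$ of any dimension, including $S=\hat T$;

(ii) $\hat N\cap\partial\hat T$ is invariant under permutations of the barycentric coordinates.

The elements of $P_k$ which vanish at the boundary nodes form the space $bP_{k-d-1}$. Therefore the interior nodes are unisolvent for $P_{k-d-1}$. They need not be symmetric. The *equispaced* nodes are the points at which all $k\chi_i$ are integers.

Let $\{\mathcal T_h\}$ be a shape regular, quasi-uniform family of triangulations of $\Omega$, where each element comes with an affine bijection from $\hat T$. The images of $\hat N$ form the set $N_h$, and $N_h^0=N_h\cap\Omega$. Let $V_h$ be the space of continuous piecewise polynomials of degree $k$, with nodal basis $\{\phi_z\}$ and interpolation operator $\pi_h$, and let $V_{h,0}=V_h\cap H_0^1$. The constants $c,C>0$ may depend on $\Omega$, $F$, $\hat N$ and the mesh regularity, but not on $h$. Dependence on $u$ is allowed unless we distinguish between $C$ and $C_u$. Scaling and Sobolev's inequality give

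$$h^d\sum_z|v(z)|^p\le C\|v\|_{L^p}^p\le C|v|_1^p,\qquad v\in V_{h,0},\quad 2\le p\le4. \tag{2.3}$$

The discrete problem is the system (4.6) of [12], posed in these spaces. Find $u_h\in\pi_hu+V_{h,0}^m$ and $\lambda_h\in V_{h,0}$ such that

$$\begin{aligned}\langle\nabla u_h,\nabla v\rangle+\langle\pi_h[DF(u_h)\cdot v],\lambda_h\rangle&=0,&&v\in V_{h,0}^m,\\ \langle\pi_hF(u_h),\mu\rangle&=0,&&\mu\in V_{h,0}.\end{aligned} \tag{2.4}$$

The second equation says that $u_h$ belongs to

$$A_h=\{v\in\pi_hu+V_{h,0}^m:\ v(z)\in\mathcal M\text{ for all }z\in N_h\}.$$

The numbers $\langle\phi_z,\lambda_h\rangle$, $z\in N_h^0$, can take arbitrary values. Hence the first equation holds for some $\lambda_h$ if and only if

$$\Pi(u_h(z))\int_\Omega\nabla u_h\nabla\phi_z\,dx=0,\qquad z\in N_h^0. \tag{2.5}$$

The *discrete solutions* $u_h$ are thus the critical points of $E$ on $A_h$, as in [2].

Finally, we put

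$$R_T(f)=\int_T(f-\pi_hf)\,dx,\qquad R_h=\sum_{T\in\mathcal T_h}R_T,$$

and define $\hat R$ on $\hat T$ in the same way. Let $q\ge k$ be the largest integer such that $\hat R$ vanishes on $P_q$, and set

$$s=q-k+1,\qquad r=s+1.$$

No assumption is made on the signs of the weights $\int\phi_z$.

**Lemma 2.1** *For the equispaced nodes $q=k$. For any conforming node set with $k\ge d$ we have $q\le2k-d$. In particular, $2\le r\le k$ for all $k\ge2$.*

*Proof.* Let $\omega(t)=t(1-t)\cdots(k-t)$. The polynomial $\omega(k\chi_1)\in P_{k+1}$ vanishes at the equispaced nodes. Its integral is a positive multiple of $\int_0^k\omega(t)(k-t)^{d-1}dt$. We have $\omega(k-t)=(-1)^{k+1}\omega(t)$ and $\pi\omega(t)=\Gamma(t+1)\Gamma(k+1-t)\sin\pi t$. Hence the last integral equals $\pi^{-1}\int_0^{k/2}A(t)\sin\pi t\,dt$, where

$$A(t)=\Gamma(t+1)\Gamma(k+1-t)\big[(k-t)^{d-1}+(-1)^{k+1}t^{d-1}\big].$$

By the logarithmic convexity of $\Gamma$, the function $A$ is positive and strictly decreasing on $[0,k/2)$. Integration by parts with the primitive $(1-\cos\pi t)/\pi\ge0$ shows that the integral is positive. So $q=k$.

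If $k\ge d$, some nonzero $p\in P_{k-d}$ vanishes at the $\dim P_{k-d-1}$ interior nodes. Then $bp^2\in P_{2k-d+1}$ vanishes at all nodes and has a positive integral. Finally, for $k=2$ the equispaced set is the only conforming one. ∎

## 3 The error estimate

**Theorem 3.1** *Let $u$ be a stable smooth harmonic map. For sufficiently small $h$ there is a discrete solution $u_h$, which is a local minimizer of $E$ on $A_h$, such that*

$$\|u-u_h\|_1\le Ch^r.$$

We first collect the consistency estimates needed in the proof.

**Lemma 3.1** *Let $w\in C^\infty(\overline\Omega)$ and $v,\tilde v\in V_{h,0}$. With constants depending on $w$,*

$$|R_h(wv)|\le Ch^r|v|_1, \tag{3.1}$$

$$\|(I-\pi_h)(wv)\|_0\le Ch|v|_1,\qquad|R_h(wv\tilde v)|\le Ch|v|_1|\tilde v|_1. \tag{3.2}$$

*Proof.* Let $\bar v$ be the mean of $v$ on $T$, and let $w_j$ be the Taylor polynomial of $w$ of degree $j$ at a point of $T$. Since $w_{s-1}(v-\bar v)\in P_q$,

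$$R_T(wv)=\bar v\,R_T(w-w_q)+R_T\big((w-w_{s-1})(v-\bar v)\big).$$

We have $|R_T(f)|\le C|T|\,\|f\|_{L^\infty(T)}$ and $\|v-\bar v\|_{L^\infty(T)}\le Ch|T|^{-1/2}|v|_{1,T}$. As $q\ge s$, it follows that $|R_T(wv)|\le Ch^{s+1}|T|^{1/2}\|v\|_{1,T}$. Summation gives (3.1). The estimates (3.2) follow by summation from $\|(I-\pi_h)f\|_{L^\infty(T)}\le Ch\|\nabla f\|_{L^\infty(T)}$ and $\|v\|_{W^{1,\infty}(T)}\le C|T|^{-1/2}\|v\|_{1,T}$. ∎

*Proof of Theorem 3.1.* Put $w=DF(u)$. There is a constant $K$ such that

$$a(v,v)+K\|w\cdot v\|_0^2\ge\tfrac\beta2|v|_1^2,\qquad v\in H^1_0(\Omega)^m. \tag{3.3}$$

Otherwise there are $v_j$ with $|v_j|_1=1$ and $a(v_j,v_j)+j\|w\cdot v_j\|_0^2<\beta/2$. A subsequence converges weakly in $H^1$ and strongly in $L^2$ to some $v$ with $w\cdot v=0$ and $|v|_1\le1$. By (2.2), $a(v_j,v_j)\to1-|v|_1^2+a(v,v)\ge\beta$, which is a contradiction.

Let $v\in A_h$ and $e=v-\pi_hu$. Since $F(u)=F(u+e)=0$ at the nodes,

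$$w\cdot e=-\tfrac12D^2F(u)e\cdot e+O(|e|^3)\quad\text{on }N_h. \tag{3.4}$$

The nodal values of $e$ are bounded, so $|w\cdot e|\le C|e|^2$ on $N_h$. By (2.3) and (3.2),

$$\|w\cdot e\|_0\le C(h+|e|_1)|e|_1. \tag{3.5}$$

Integration by parts and (2.1) give

$$E(v)-E(\pi_hu)=\tfrac12|e|_1^2+\langle\nabla(\pi_hu-u),\nabla e\rangle-R_h(\lambda w\cdot e)-\int_\Omega\pi_h(\lambda w\cdot e)\,dx.$$

The second and third terms are $O(h^r|e|_1)$, by $r\le k$ and (3.1). For the last term, (3.4), (2.3) and (3.2) yield

$$-\int_\Omega\pi_h(\lambda w\cdot e)\,dx=\tfrac12\langle D^2F(u)e\cdot e,\lambda\rangle+O\big(h|e|_1^2+|e|_1^3\big).$$

In view of (3.3) and (3.5) there is a $\delta>0$, independent of $h$, such that

$$E(v)-E(\pi_hu)\ge\tfrac\beta8|e|_1^2-Ch^r|e|_1\qquad\text{if }h\le\delta,\ |e|_1\le\delta.$$

Let $u_h$ minimize $E$ on the compact set $\{v\in A_h:|v-\pi_hu|_1\le\delta\}$, which contains $\pi_hu$. Then $|u_h-\pi_hu|_1\le Ch^r$. For small $h$ this is less than $\delta$, so $u_h$ is a local minimizer on $A_h$. The interpolation estimate completes the proof. ∎

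**Remark 3.1** For tensor product elements with Gauss–Lobatto nodes on rectangular meshes, $R_T$ vanishes on polynomials of degree $2k-1$ in each variable. The same proof then gives order $k$. The barriers below are therefore tied to simplicial elements.

## 4 A matching lower bound

**Theorem 4.1** *For every $\Omega$, $F$ and conforming node set there are a stable smooth harmonic map $u$ and a shape regular, quasi-uniform family of meshes such that, for small $h$, every discrete solution satisfies*

$$\|u-u_h\|_1\ge ch^r.$$

*If $r<k$, then also $\|u-u_h\|_0\ge ch^{r+1}$.*

The idea is that $\Delta u(z)$ is normal to $\mathcal M$ at $u(z)$, whereas (2.5) asks for this property of an average of the Laplacian. We measure the difference by

$$\rho_z=\Pi(u(z))\int_\Omega\phi_z\Delta u\,dx,\qquad\eta_h^2=h^{2-d}\sum_{z\in N_h^0}|\rho_z|^2.$$

**Lemma 4.1** *Let $u$ be a smooth harmonic map and $u_h$ any discrete solution. With $C$ independent of $u$,*

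$$\eta_h\le(C+C_uh)\|u-u_h\|_1+C_uh^{k+2}, \tag{4.1}$$

$$\|u-u_h\|_1\le Ch^{-1}\|u-u_h\|_0+C_uh^k. \tag{4.2}$$

*Proof.* Let $e=u-u_h$. By (2.5),

$$\Pi(u_h(z))\int_\Omega\phi_z\Delta u\,dx=-\Pi(u_h(z))\int_\Omega\nabla e\nabla\phi_z\,dx.$$

Since $\Pi$ is Lipschitz continuous, $|\rho_z|\le Ch^{d/2-1}|e|_{1,\operatorname{supp}\phi_z}+C_uh^d|e(z)|$. Summing the squares and using (2.3) we get $\eta_h\le C|e|_1+C_uh\|\pi_he\|_0$. Moreover, $\|\pi_he\|_0\le\|e\|_0+C_uh^{k+1}$. This proves (4.1), and the inverse inequality for $\pi_he$ gives (4.2). ∎

For $y\in\overline\Omega$ let $J_y\in\mathcal H_s^m$ be the term of degree $s$ in the Taylor expansion of $\xi\mapsto\Pi(u(y))\Delta u(y+\xi)$. Then

$$\rho_z=\int_\Omega\phi_z(x)J_z(x-z)\,dx+O(h^{d+s+1}). \tag{4.3}$$

Indeed, the constant term of the expansion vanishes because $u$ is harmonic. If $p\in\mathcal H_j$ with $1\le j<s$, then $\phi_z\,p(\cdot-z)$ vanishes at all nodes and has degree at most $q$ on each element. Hence its integral is zero.

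The next lemma will provide a map for which the leading term in (4.3) is not zero.

**Lemma 4.2** *Let $\ell\ne0$ be a linear functional on $\mathcal H_s$, extended by zero to $\mathcal H_j$ for $j\ne s$. There is a real harmonic polynomial $\theta$ with $\theta(0)=0$ and $\ell(\theta|\nabla\theta|^2)\ne0$.*

*Proof.* Suppose not. Since $6\theta|\nabla\theta|^2=\Delta(\theta^3)$, polarization gives $\ell(\Delta(\theta_1\theta_2\theta_3))=0$ for all harmonic polynomials $\theta_i$ which vanish at the origin. By linearity they may be complex valued. Let $\xi,\xi'\in\mathbb R^d$ be orthonormal and put $\zeta=\xi\cdot x+i\xi'\cdot x$. Every monomial in $\zeta,\bar\zeta$ of degree $s+2\ge3$ is a product of three such polynomials. Hence

$$0=\ell\big(\Delta(\xi\cdot x)^{s+2}\big)=(s+2)(s+1)\,\ell\big((\xi\cdot x)^s\big).$$

The powers $(\xi\cdot x)^s$ span $\mathcal H_s$, so $\ell=0$, a contradiction. ∎

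*Proof of Theorem 4.1.* We first construct the meshes. Let $S$ be an element of a fixed triangulation of $\Omega$. We may assume that the origin is an interior point of $S$. Modulo $P_q$, the space $P_{q+1}$ is spanned by the products $\phi_z\,p(\cdot-z)$, where $z$ is a node of $S$ and $p\in\mathcal H_s$. These products vanish at all nodes. By the definition of $q$ there is therefore a node $z_0$ for which the functional $p\mapsto\int_S\phi_{z_0}\,p(x-z_0)\,dx$ is not zero on $\mathcal H_s$.

To prevent cancellation between neighboring elements, we subdivide $S$ without changing its faces. Split $S$ into $d+1$ simplices at an interior point close to its first vertex. Split the large piece at an interior point close to the second vertex, and so on. After $d+1$ steps one piece $S'$ lies in the interior of $S$, and its vertices are as close to those of $S$ as we wish. We number them in the same way, and let $z'$ be the node of $S'$ which corresponds to $z_0$. The basis function $\phi_{z'}$ of the subdivision is supported in $S$, and its maximum norm is bounded in terms of $\hat N$ alone. Since $|S\setminus S'|$ can be made arbitrarily small, we can fix the subdivision so that

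$$\ell(p)=\int_S\phi_{z'}(x)\,p(x-z')\,dx$$

is not zero on $\mathcal H_s$.

Now divide each element of the fixed triangulation into $n^d$ simplices by edgewise subdivision [8]. Each fixed ball in $S$ contains, for large $n$, at least $cn^d$ elements which are translates of $S/n$. Into all these translates we insert a scaled copy of the subdivision above. This gives a shape regular, quasi-uniform family with $h\sim1/n$. At each copy $z$ of $z'$, (4.3) reads

$$\rho_z=n^{-d-s}\ell(J_z)+O(h^{d+s+1}). \tag{4.4}$$

Next we construct $u$. Take $\theta$ from Lemma 4.2 and a unit speed geodesic $\gamma:\mathbb R\to\mathcal M$. The vector $\gamma''$ is normal to $\mathcal M$, and it is not zero because $DF(\gamma)\cdot\gamma''=-D^2F(\gamma)\gamma'\cdot\gamma'$. The map $u=\gamma(\varepsilon\theta)$ satisfies $\Delta u=\varepsilon^2|\nabla\theta|^2\gamma''(\varepsilon\theta)$, so it is harmonic. Since $\gamma'(0)\cdot\gamma''(t)=-|\gamma''(0)|^2t+O(t^2)$,

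$$\gamma'(0)\cdot\ell(J_0)=-\varepsilon^3|\gamma''(0)|^2\,\ell(\theta|\nabla\theta|^2)+O(\varepsilon^4).$$

Also $\lambda=O(\varepsilon^2)$. We fix $\varepsilon>0$ so small that $\ell(J_0)\ne0$ and that (2.2) follows from Poincaré's inequality.

By continuity, $|\ell(J_y)|\ge c$ in a ball around the origin. By (4.4) there are at least $ch^{-d}$ nodes with $|\rho_z|\ge ch^{d+s}$. Thus $\eta_h\ge ch^{s+1}=ch^r$, and both assertions follow from Lemma 4.1. ∎

## 5 The standard Lagrange elements

For equispaced nodes we have $r=2$ by Lemma 2.1. When $k\ge3$, the lower bound then needs neither a special map nor special meshes.

**Theorem 5.1** *Let the nodes be equispaced and $k\ge3$. For every shape regular, quasi-uniform family of meshes there is a $c>0$ such that, for every smooth harmonic map $u$ and any discrete solutions $u_h$,*

$$\liminf_{h\to0}\frac{\|u-u_h\|_1}{h^2}\ge c\|\nabla u\|_{L^6}^3,\qquad\liminf_{h\to0}\frac{\|u-u_h\|_0}{h^3}\ge c\|\nabla u\|_{L^6}^3.$$

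We need a test function to which all elements around an edge contribute with the same sign. Let $\sigma_j=\sum_i\chi_i^j$. Since $\sigma_1=1$, we have for $\mu,\nu\ge1$

$$\sum_{i<j}\chi_i\chi_j(\chi_i^\mu-\chi_j^\mu)(\chi_i^\nu-\chi_j^\nu)=\sigma_{\mu+\nu+1}-\sigma_{\mu+1}\sigma_{\nu+1}. \tag{5.1}$$

**Lemma 5.1** *Let the nodes be equispaced and $k\ge3$. There are $\mu,\nu\ge1$ and a possibly empty product $\sigma$ of power sums $\sigma_j$ such that*

$$\alpha=\chi_1\chi_2\,\frac{(\chi_1^\mu-\chi_2^\mu)(\chi_1^\nu-\chi_2^\nu)}{\chi_1-\chi_2}\,\sigma$$

*belongs to $P_k$ and satisfies $\hat R((\chi_1-\chi_2)\alpha)\ne0$.*

*Proof.* The functional $\hat R$ is invariant under permutations, and by Lemma 2.1 it vanishes on $P_k$ but not on $P_{k+1}$. Hence it is not zero on some product of the $\sigma_j$, $2\le j\le d+1$, of total degree $k+1$. Unless $d=k=3$, this product has at least two factors, and we write it as $\sigma_{\mu+1}\sigma_{\nu+1}\sigma$. Multiply (5.1) by $\sigma$ and apply $\hat R$. All terms on the left give the same value, and $\sigma_{\mu+\nu+1}\sigma\in P_k$. The assertion follows.

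If $d=k=3$, take $\mu=\nu=1$ and $\sigma=1$. The polynomial $f=\chi_1\chi_2(\chi_1-\chi_2)^2$ vanishes at all nodes except two. Their basis functions $\frac92\chi_1\chi_2(3\chi_i-1)$, $i=1,2$, have mean value $\frac92(\frac3{60}-\frac1{20})=0$. So $\hat R(f)=\int_{\hat T}f>0$. ∎

*Proof of Theorem 5.1.* Here $s=1$ and $J_y(\xi)=B(y)\xi$, where by (2.1)

$$B=\Pi(u)\nabla\Delta u=\lambda\,\Pi(u)D^2F(u)\nabla u.$$

The derivatives $\partial_iu$ are tangential, so $B:\nabla u=-\lambda^2|DF(u)|^2$. As $|\lambda|\ge c|\nabla u|^2$, we obtain

$$|B|\ge c|\nabla u|^3. \tag{5.2}$$

Let $T$ be an element which does not meet $\partial\Omega$, and let $[y_1,y_2]$ be one of its edges. In the formula for $\alpha$, replace $\chi_1,\chi_2$ by the piecewise linear hat functions of $y_1,y_2$, and extend the power sums over all hat functions. This defines a uniformly bounded function $\alpha_h\in V_{h,0}$, supported in the union $U$ of the elements which contain the edge.

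Let $T'\subset U$ be an element with vertices $y_1,\dots,y_{d+1}$. On $T'$ the function $\alpha_h$ changes sign when $\chi_1$ and $\chi_2$ are exchanged. Therefore

$$R_{T'}(\chi_1\alpha_h)=-R_{T'}(\chi_2\alpha_h)=\kappa|T'|,\qquad R_{T'}(\chi_i\alpha_h)=0\quad(i\ge3).$$

The number $\kappa$ depends only on $d$ and $k$, and $\kappa\ne0$ by Lemma 5.1. Since $x=\sum_i\chi_iy_i$ on $T'$,

$$\sum_z\alpha_h(z)\int_\Omega\phi_z(x)\,(x-z)\,dx=R_h(x\alpha_h)=\kappa|U|(y_1-y_2).$$

Together with (4.3) this gives, for $y\in T$,

$$\sum_z\alpha_h(z)\rho_z=\kappa|U|\,B(y)(y_1-y_2)+O(h^{d+2}).$$

By shape regularity, some edge of $T$ satisfies $|B(y)(y_1-y_2)|\ge ch|B(y)|$. Hence

$$h^{2d+2}|B(y)|^2\le C\sum_z|\rho_z|^2+C_uh^{2d+4},$$

where the sum is over the nodes $z\in N_h^0$ of the elements which meet $T$. We integrate over the union $\Omega_h$ of all such $T$ and find

$$\int_{\Omega_h}|B|^2\,dx\le Ch^{-4}\eta_h^2+C_uh^2.$$

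Since $|\Omega\setminus\Omega_h|\to0$ and $k\ge3$, the theorem follows from (5.2) and Lemma 4.1. ∎

**Remark 5.1** The smooth test problem in [12, Section 7.1] is stable and nonconstant. For it, the error of the solution in Theorem 3.1 lies between $ch^2$ and $Ch^2$ for every standard Lagrange element of degree $k\ge3$.

## 6 The best choice of nodes

Let $r_k$ be the largest value of $r$ among conforming node sets of degree $k$. By Theorems 3.1 and 4.1, this is the best order that the method (2.4) can guarantee. For $d=2$ we use the reference triangle $\hat T=\{(x,y):|x|\le y\le1\}$ and the coordinate $t=x/y$, so that $dx\,dy=y\,dt\,dy$.

**Theorem 6.1** *Let $k\ge2$. Then $r_k=k$ if and only if $k=2$, or $d=2$ and $k=3$. In the latter case the only node set with $r=3$ consists of the vertices, the centroid and the two Gauss–Legendre points of each edge.*

The facts on cubature behind this theorem are known [5, 14, 18]. We include the short arguments.

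*Proof.* We have $r=k$ if and only if $q=2k-2$. The cases $k=2$ and $d=3$ are settled by Lemma 2.1, so let $d=2$.

Let $k=3$. If $q=4$, then $\int bp=0$ for all $p\in P_1$ which vanish at the interior node, so this node is the centroid. With this choice $\hat R$ is invariant under permutations. Modulo $P_3$ the symmetric quartics are spanned by $\sigma_2^2$. By (5.1), we therefore have $q=4$ if and only if $\hat R(\chi_1\chi_2(\chi_1-\chi_2)^2)=0$. Let $\tau$ be the value of $(\chi_1-\chi_2)^2$ at the two inner nodes of the edge $\chi_3=0$. The polynomial

$$\chi_1\chi_2\big[(\chi_1-\chi_2)^2-\tau(1-3\chi_3)\big]$$

vanishes at all nodes and has mean value $\frac1{90}-\frac\tau{30}$. The condition is thus $\tau=1/3$, which gives the Gauss–Legendre points.

Let $k\ge4$, put $n=k-2$, and suppose that $q=2n+2$. The set $X$ of interior nodes is unisolvent for $P_{n-1}$. Let $p\in P_n$ be orthogonal to $P_{n-1}$ with respect to the weight $b$, and let $p_0\in P_{n-1}$ interpolate $p$ on $X$. Then $bp_0(p-p_0)\in P_q$ vanishes at all nodes. Hence $\int bp_0^2=0$, and $p$ vanishes on $X$.

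The weight $b$ is a multiple of $(1-t^2)y^2(1-y)$. Let $C_j$ be the orthogonal polynomials for $1-t^2$ on $(-1,1)$. We may take $p=y^nC_n(t)$, and also $p=y^{n-1}C_{n-1}(t)(y-y_*)$ for a suitable $y_*$. Since $C_n$ and $C_{n-1}$ have no common zero, $X$ lies on the line $y=y_*$. This contradicts unisolvence, because $n\ge2$. ∎

The last theorem shows that on triangles both the best order and the loss of order are proportional to $k$.

**Theorem 6.2** *Let $d=2$. For all sufficiently large $k$,*

$$\frac k3-4\le r_k\le(1-10^{-5})k.$$

We have not optimized the constants, and we do not know the asymptotic value of $r_k/k$. Below, $L_j$ is the Legendre polynomial with $L_j(1)=1$.

### 6.1 The upper bound

Let $dS$ be the normalized surface measure on $S^2$. Let $\mathcal S_n$ be the space of polynomials of degree at most $n$ on $S^2$, which has dimension $(n+1)^2$. The following lemma is Yudin's argument [19], with a density $H$ in place of the constant one. For its use with positive cubature formulas see [6, 7].

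**Lemma 6.1** *Let $n\ge2$, and let $t_n$ be the largest zero of $L_n'$. Let $0\le H\le1$, and let $\nu$ be a positive measure supported on $N$ points of $S^2$ such that $\int f\,d\nu=\int fH\,dS$ for $f\in\mathcal S_n$. Then*

$$N\ge\frac2{1-t_n}\int H\,dS.$$

*Proof.* Let $\varphi$ be the indicator function of $[t_n,1]$ and $\psi=(L_n-L_n(t_n))\varphi$. Then $\psi\ge0$, $\psi'$ is Lipschitz continuous, and $L_n(t_n)<0$. Put $\psi_j=\frac12\int_{-1}^1\psi L_j\,dt$, and define $\varphi_j$ likewise. Legendre's equation gives

$$\big(n(n+1)-j(j+1)\big)\psi_j=n(n+1)|L_n(t_n)|\,\varphi_j.$$

So $\psi_j\varphi_j\le0$ for $j>n$. Moreover, $\psi_j\varphi_j\le\psi_0\varphi_0$ for all $j$, since $|L_j|\le1$.

Let $\nu_j$ be the spherical harmonic component of $\nu$ of degree $j$. For $j\le n$ it agrees with that of $H$. With $(\psi*\nu)(x)=\int\psi(x\cdot z)\,d\nu(z)$, the Funk–Hecke formula yields

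$$\int(\psi*\nu)(\varphi*\nu)\,dS=\sum_j\psi_j\varphi_j\|\nu_j\|_{L^2}^2\le\psi_0\varphi_0\int H^2\,dS\le\psi_0\varphi_0\int H\,dS.$$

The left side is a double sum of nonnegative terms over the atoms. Its diagonal part is $\psi_0\sum_z\nu(\{z\})^2\ge\psi_0N^{-1}(\int H\,dS)^2$. Since $\varphi_0=(1-t_n)/2$, the lemma follows. ∎

By [16, Theorem 8.1.2], $n\arccos t_n$ tends to the first positive zero $j_{1,1}=3.8317\ldots$ of the Bessel function of order one. Since $16/j_{1,1}^2>1.089$,

$$\frac2{1-t_n}\ge1.089\,(n/2)^2\qquad\text{for large }n. \tag{6.1}$$

Lemma 6.1 does not apply directly, because the rule of a node set may have negative weights of any size.

**Lemma 6.2** *For large $q$, a cubature formula with $N$ nodes in the triangle $\hat T$ and real weights, which is exact on $P_q$, satisfies $8N\ge(1+2\cdot10^{-5})q^2$.*

*Proof.* As in [17], map $S^2$ onto $\hat T$ by $\chi_i=x_i^2$. For a suitable multiple $W$ of $|x_1x_2x_3|$, this map takes $W\,dS$ to Lebesgue measure. Distribute each weight equally among the preimages of its node. This gives a signed measure $\mu$ with $N_+$ positive and $N_-$ negative atoms, where $N_++N_-\le8N$. Averaging over sign changes of the coordinates shows that

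$$\int f\,d\mu=\int fW\,dS,\qquad f\in\mathcal S_{2q}.$$

A nonzero $f\in\mathcal S_q$ cannot vanish at all positive atoms, since $\int f^2d\mu>0$. So $N_+\ge(q+1)^2$, and it remains to consider the case $N_-\le2\cdot10^{-5}q^2$.

Let $l=\lceil q/40\rceil$. Let $\{f_i\}$ be an $L^2(dS)$-orthonormal basis of the subspace of $\mathcal S_l$ which vanishes at the negative atoms, and put $G=(l+1)^{-2}\sum_if_i^2$. By the addition theorem $0\le G\le1$, and

$$\int(1-G)\,dS\le N_-/(l+1)^2\le0.032.$$

Fix a polynomial $g$, independent of $q$, such that $g\ge0$ and $gW\le1$ on $S^2$, and $\int gW\,dS\ge0.999$. It is obtained by uniform approximation of $1/(W+\delta)$ for a small $\delta>0$.

The measure $\nu=gG\mu$ is positive and has at most $N_+$ atoms. It satisfies the assumptions of Lemma 6.1 with $H=gGW$ and $n=2q-2l-\deg g$, and $\int H\,dS\ge0.967$. By (6.1), for large $q$,

$$N_+\ge\big(1.089\cdot(39/40)^2\cdot0.967-o(1)\big)q^2\ge1.001\,q^2.\qquad∎$$

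### 6.2 Node sets of high order

We start from the product Gauss rule in the coordinates $(t,y)$. Its lines carry too many points to fit into a unisolvent set of low degree. We therefore use fewer points on the lines near the vertex $y=0$, and correct the error on the other lines. The correction is small because a polynomial with a zero of high order is small near that zero, as in Lorentz's theory of incomplete polynomials [13].

**Lemma 6.3** *Let $n\ge30$, let $y_1<\dots<y_n$ be the Gauss–Legendre nodes of $(0,1)$, and put $n_i=\lceil n/2\rceil+i$. There is a cubature formula on $\hat T$, exact on $P_{2n-2}$, whose nodes are $n_i$ interior points on each line $y=y_i$.*

*Proof.* The Gauss weights $w_i$ sum to one. The Christoffel formula and Bruns' inequality [16, Theorem 6.21.2] give

$$w_i^{-1}=\sum_{l<n}(2l+1)L_l(2y_i-1)^2\le n^2,\qquad y_i\le\Big(\frac{\pi i}{2n}\Big)^2. \tag{6.2}$$

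We will also use that a polynomial $f=y^Mg(y)$ of degree less than $n$, with $M\ge1$, satisfies

$$M^2\int_0^1\frac{f^2}y\,dy\le n^2\int_0^1f^2\,dy. \tag{6.3}$$

To see this, consider $\Phi=z_1^{2M}g(|z_1|^2)$ on $S^3\subset\mathbb C^2$, where $y=|z_1|^2$ is uniformly distributed on $(0,1)$. We have $|\Phi|=|f(y)|$, and differentiation with respect to $\arg z_1$ shows that the surface gradient satisfies $|\nabla\Phi|^2\ge4M^2f^2/y$. As $\Phi$ is a polynomial of degree at most $2n-2$, its expansion in spherical harmonics gives $\int|\nabla\Phi|^2\le(2n-2)2n\int|\Phi|^2$. This proves (6.3).

We seek the formula in the form

$$Q(p)=2\sum_iw_iy_i\int p(ty_i,y_i)\,d\mu_i(t),$$

where $\mu_i$ is a probability measure with $n_i$ atoms in $(-1,1)$. Put $c_{ij}=\int L_j\,d\mu_i$. The space $P_{2n-2}$ is spanned by the functions $L_j(t)y^jg(y)$ with $\deg g\le2n-2-j$. For $j=0$ the formula is exact. So we need

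$$\sum_iw_iy_i^{j+1}g(y_i)c_{ij}=0,\qquad1\le j\le2n-2,\quad\deg g\le2n-2-j. \tag{6.4}$$

The moments $c_{ij}$ with $1\le j\le\min(2n_i-1,2n-2)$ can be given any values of modulus at most $1/(4n^2)$. Indeed, the density $\frac12(1+\sum_j(2j+1)c_{ij}L_j)$ is then positive, and we take its $n_i$-point Gauss rule as $\mu_i$. This determines the remaining moments, which satisfy $|c_{ij}|\le1$.

We choose the free moments by induction on $j$. Put $I=\lfloor j/2\rfloor-\lceil n/2\rceil$. For $i>I$ the moment $c_{ij}$ is free, and for $i\le I$ it has been determined by the previous steps. If $I\le0$ we set all $c_{ij}=0$. Otherwise let $M=j+1-n>2I$ and $\vartheta=M/n$. For $g$ as in (6.4), the polynomial $f=y^Mg$ has degree less than $n$, and $y^{j+1}g=y^nf$. The Gauss rule is exact for both integrals in (6.3), so

$$\sum_iw_if(y_i)^2(1-\vartheta^2/y_i)\ge0.$$

For $i\le I$, (6.2) gives $y_i\le(\pi/4)^2\vartheta^2\le\frac23\vartheta^2$. Hence

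$$\sum_{i\le I}w_if(y_i)^2\le2\sum_{y_i>\vartheta^2}w_if(y_i)^2.$$

By the Cauchy–Schwarz inequality,

$$\Big|\sum_{i\le I}w_iy_i^nf(y_i)c_{ij}\Big|\le\sqrt2\Big(\frac23\Big)^n\Big(\sum_{i>I}w_i\big(y_i^nf(y_i)\big)^2\Big)^{1/2}.$$

The Riesz representation theorem now provides numbers $c_{ij}$, $i>I$, which satisfy (6.4) and $\sum_{i>I}w_ic_{ij}^2\le2(2/3)^{2n}$. By (6.2), $|c_{ij}|\le\sqrt2\,n(2/3)^n$, and this is at most $1/(4n^2)$ for $n\ge30$. ∎

*Proof of Theorem 6.2.* Apply Lemma 6.2 to the interpolatory rule of a conforming node set, for which $N=(k+1)(k+2)/2$. This gives

$$q\le\big(2(1+2\cdot10^{-5})^{-1/2}+o(1)\big)k,$$

uniformly over all node sets. Since $2(1+2\cdot10^{-5})^{-1/2}<2-10^{-5}$ and $r=q-k+2$, the upper bound follows.

For the lower bound let $k\ge47$ and $n=\lfloor2(k-2)/3\rfloor\ge30$, and take the formula $Q$ of Lemma 6.3. We have $n_i\le k-2-n+i$. By adding interior points, we can therefore extend its nodes to a set which has $1,2,\dots,k-2$ points on $k-2$ distinct horizontal lines. Such a set is unisolvent for $P_{k-3}$, as one sees by factoring out the lines one at a time (Radon's construction [15]). Together with the equispaced boundary nodes it forms a conforming node set of degree $k$.

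The formula $Q$ uses only nodal values, and it is exact on $P_{2n-2}\supset P_k$. It is therefore the interpolatory rule of this node set. Hence $q\ge2n-2$, and $r\ge2n-k\ge k/3-4$. ∎
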